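\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\xstar}{x^*}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\bfr}{\mathfrak{b}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\db}{\bar\delta}

\title{Non-Expansive Two-Time-Scale Stochastic Approximation\\ without Fixed Points: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
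Finite-time bounds for two-time-scale stochastic approximation with a non-expansive slow mapping assume that this mapping has a fixed point. We remove this assumption and determine the best possible rates. Under explicit step size conditions, the residual converges almost surely and in mean square to the minimal displacement vector. If this vector is attained and the noise has bounded variance, Chandak's mean square rate $\OO(k^{-1/4+\epsilon})$ remains valid, and on this larger class of problems the exponent $1/4$ is optimal. The lower bound keeps the form of the slow update, but allows any deterministic slow step sizes in $[0,1]$ and any rule for computing the fast iterate from past samples. If the slow step sizes do not depend on the horizon, the rate $k^{-1/4}(\log k)^c$ is achievable exactly when $c>3/4$. If the noise variance may grow quadratically with the iterates, the optimal exponent is $1/6$. We also construct one problem on which the residual is unbounded for step sizes that satisfy the classical two-time-scale conditions. Our hard instances have no fixed points, and we do not claim optimality for the subclass in which a fixed point exists.
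\end{abstract}

\section{Introduction}
Stochastic approximation (SA) solves fixed point equations whose mappings can only be evaluated with noise \cite{RM,Borkar}. Its two-time-scale form couples a fast iterate $x_k\in\RR^{d_1}$ with a slow iterate $y_k\in\RR^{d_2}$:
\begin{align*}
x_{k+1}&=x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1}),\\
y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1}).
\end{align*}
If $f(\cdot,y)$ is a contraction with fixed point $\xstar(y)$, the second line is an inexact Krasnoselskii--Mann (KM) iteration for $h(y)=g(\xstar(y),y)$. Chandak \cite{Chandak} studied the case where $h$ is non-expansive and has a fixed point. Under the separation condition $\beta_k^2\leq\alpha_k^3$, with step size exponents close to $(1/2,3/4)$, he proved that $\EE\|h(y_k)-y_k\|^2=\OO(k^{-1/4+\epsilon})$.

The existence of a fixed point is automatic for a contraction, but it is a real hypothesis for a non-expansive mapping. In the Lagrangian application of \cite{Chandak}, for example, it requires the constraints to be feasible, which one may not know before running the algorithm. Without a fixed point, exact KM iterates move off to infinity, and their residual tends to a vector $v$ called the minimal displacement vector. In the Lagrangian example, $v$ is a multiple of the smallest possible constraint violation. When a fixed point exists, $v=0$.

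A non-zero $v$ creates a difficulty that is specific to two time-scales. The target $\xstar(y_k)$ need not settle, so the fast iterate has to keep learning the function $\xstar(\cdot)$ at new arguments. We determine the cost of this. For noise of bounded variance, the exponent $1/4$, the step size exponents $(1/2,3/4)$ and the balance $\beta_k^2\asymp\alpha_k^3$ of \cite{Chandak} all turn out to be optimal.

Our contributions are the following. In items 2--4, the error is the worst-case value of $\EE\|h(y_k)-y_k-v\|^2$ over a normalized class of problems in which $v$ is attained, that is, $h(y^*)-y^*=v$ for some $y^*$.
\begin{enumerate}
\item Under explicit step size conditions, $h(y_k)-y_k\to v$ almost surely and in mean square for every non-expansive $h$, with a last-iterate finite-time bound (Theorem \ref{thm:upper}). The fast update may contain a projection.
\item For bounded variance, the best error at a given horizon $N$ is $\Theta(N^{-1/4})$. The lower bound holds for all deterministic slow step sizes in $[0,1]$, even if the fast recursion is replaced by an arbitrary estimator. For variance growing quadratically with the iterates, as allowed in \cite{Chandak}, the best error is $\Theta(N^{-1/6})$ (Theorem \ref{thm:lower}a).
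\item The loss $k^\epsilon$ cannot be removed entirely when the horizon is unknown. For bounded variance and slowly increasing $\phi$, the rate $k^{-1/4}\phi(k)$ is achievable if and only if $\sum_k k^{-1}\phi(k)^{-4/3}<\infty$ (Theorem \ref{thm:lower}b).
\item For bounded variance and step size exponents $0<\af<\bfr<1$, the exact error exponent is $\min\{1-\bfr,\ \af+\bfr-1,\ 3\bfr-2\af-1\}$ whenever this number is positive. Otherwise the error does not tend to zero (Theorem \ref{thm:poly}).
\item One fixed problem with $d_1=2$ and $d_2=3$ attains all these positive exponents along subsequences. Its residual is unbounded on every sample path when $3\bfr<2\af+1$ (Theorem \ref{thm:single}).
\end{enumerate}

\subsection{Related Work}
The closest works are \cite{Chandak} and the follow-up by Sarkar and Aggarwal \cite{SA-nonexp}, both of which assume a fixed point. The latter uses a planar rotation to show that the squared residual of an exact KM iteration can be of order $1/\sum_{k<N}\beta_k(1-\beta_k)$. As its authors note, this bound does not by itself force the exponent $1/4$, which they explain by comparing it with the size of the fast tracking error. They also obtain faster rates by changing the slow update under smoothness assumptions. Our lower bound is for the coupled system, and it holds after optimizing over the slow step sizes and the fast algorithm. For a single time-scale with a fixed point, Tamizholi, Chandak and Singh \cite{TCS} show that the best exponent for polynomial step sizes is $1/2$. Their rate lower bounds, like the rotation bound of \cite{SA-nonexp}, use instances that depend on the horizon.

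We borrow the slow rotation from these works. The fact that a non-differentiable coupling turns fast fluctuations into a slow bias appears, for contractive mappings, in \cite{SA-phase,LBG}. The tracking bound $\alpha_k+\beta_k^2/\alpha_k^2$ is familiar from the contractive theory \cite{Doan}. Our upper bound uses the averaged noise sequence of \cite{Chandak,Chandak-1k} and the near-monotonicity of inexact KM residuals \cite{Liang,Chandak}.

The study of non-expansive iterations without fixed points goes back to \cite{Pazy,BBR}, and it underlies infeasibility detection in splitting methods \cite{Banjac,Applegate}. Park and Ryu \cite{ParkRyu} give rates for exact iterations by comparing two orbits, and Lemma \ref{lem:km} is an inexact version of that comparison. Randomized coordinate updates are treated in \cite{Paeng}. These works have a single time-scale. Finally, our lower bound uses Assouad's method and the standard bump functions for Lipschitz regression \cite{Stone,Tsybakov}.

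\subsection{Outline and Notation}
Section \ref{sec:main} contains the setting and the upper bound, and Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:outline} states the lemmas behind them. Section \ref{sec:app} treats infeasible constraints, and Section \ref{sec:concl} concludes. Full proofs are in the appendices.

The norm $\|\cdot\|$ is Euclidean. We identify $\RR^2$ with $\CC$ and write $\im$ for the imaginary unit. The positive constants $c$ and $C$ may change from line to line, and $a_k\asymp b_k$ means $ca_k\leq b_k\leq Ca_k$.

\section{Non-Expansive Mappings without Fixed Points}\label{sec:main}
Let $\PP_\XX$ be the projection onto a non-empty closed convex set $\XX\subseteq\RR^{d_1}$. Starting from a deterministic point $(x_0,y_0)$, consider
\begin{subequations}\label{iter}
\begin{align}
x_{k+1}&=\PP_\XX\big(x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1})\big),\label{fast}\\
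y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1}).\label{slow}
\end{align}
\end{subequations}
The choice $\XX=\RR^{d_1}$ gives the unprojected algorithm.

\begin{assumption}\label{as:f}
There are $\mu\in[0,1)$ and $L>0$ such that, for all $x,x',y,y'$,
\begin{gather*}
\|f(x,y)-f(x',y)\|\leq\mu\|x-x'\|,\\
\|f(x,y)-f(x',y')\|+\|g(x,y)-g(x',y')\|\leq L(\|x-x'\|+\|y-y'\|).
\end{gather*}
\end{assumption}
Let $\xstar(y)$ be the fixed point of the contraction $\PP_\XX f(\cdot,y)$, and put $\mu'=1-\mu$. Since $\|\xstar(y)-\xstar(y')\|\leq\mu\|\xstar(y)-\xstar(y')\|+L\|y-y'\|$, the map $\xstar$ is Lipschitz with constant $L_0=L/\mu'$.

\begin{assumption}\label{as:h}
The mapping $h(y)=g(\xstar(y),y)$ is non-expansive on $\RR^{d_2}$.
\end{assumption}
Write $r(y)=h(y)-y$ for the residual. It is $2$-Lipschitz, and non-expansiveness of $h$ is equivalent to
\begin{equation}\label{coco}
2\langle r(y)-r(y'),y-y'\rangle\leq-\|r(y)-r(y')\|^2.
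\end{equation}
The closure of the range of $r$ is convex \cite{Pazy}. Its element of least norm is the \emph{minimal displacement vector} $v$. Hence $\langle v,r(y)-v\rangle\geq0$ for all $y$, and
\begin{equation}\label{gap}
G(y):=\|r(y)\|^2-\|v\|^2\geq\|r(y)-v\|^2,\qquad\inf_yG(y)=0.
\end{equation}
We say that $v$ is \emph{attained} if $r(y^*)=v$ for some $y^*$. Our error measure is
\[
R_N=\EE\|r(y_N)-v\|^2.
\]
If $h$ has a fixed point, then $v=0$ is attained and $R_N$ is the quantity bounded in \cite{Chandak}.

\begin{assumption}\label{as:noise}
The sequences $M_k$ and $M'_k$ are martingale differences for a filtration $(\FF_k)$ to which the iterates are adapted. For some $\sigma>0$ and $\nu\in[0,1]$,
\[
\EE\big[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\FF_k\big]\leq\sigma^2\big(1+\|x_k\|^2+\|y_k\|^2\big)^\nu.
\]
\end{assumption}
The case $\nu=0$ is bounded variance, and $\nu=1$ is the noise model of \cite{Chandak}. The value of $\nu$ matters here because the iterates can be unbounded. Define
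\[
t_k=1+\sum_{i<k}\beta_i,\qquad\delta_k=t_k^\nu\sqrt{\alpha_k}+\frac{\beta_k}{\alpha_k},\qquad\db_k=\delta_k+e^{1-t_k}.
\]
The three terms of $\db_k$ account for the fluctuation of the fast iterate, its lag behind the target, and its initial error.

\begin{assumption}\label{as:step}
The step sizes are deterministic, positive and non-increasing, and for all $k$,
\[
\alpha_k\leq\gamma,\qquad\beta_k\leq\gamma\alpha_k,\qquad\alpha_{k+1}\geq(1-\beta_k)\alpha_k,\qquad\beta_{k+1}\geq(1-\beta_k)\beta_k.
\]
Here $\gamma\in(0,1/2]$ depends only on $\mu,L,\sigma$ and is specified in Appendix \ref{app:track}.
\end{assumption}
The main example is
\begin{equation}\label{poly}
\alpha_k=\frac{\alpha}{(k+K_1)^{\af}},\qquad\beta_k=\frac{\beta}{(k+K_1)^{\bfr}},\qquad0<\af<\bfr<1,
\end{equation}
which satisfies the assumption for any $\alpha,\beta>0$ once $K_1$ is large enough. Let $\Lambda_0=1+\|x_0\|^2+\|y_0\|^2+\|\xstar(y_0)\|^2+\|r(y_0)\|^2$. The following theorem is proved in Appendix \ref{app:upper}.

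\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:f}--\ref{as:step} hold for iteration \eqref{iter}.
\begin{enumerate}[label=\alph*)]
\item If $\sum_{k<N}\beta_k\delta_k^2\leq C_0$, then $\EE\|x_N-\xstar(y_N)\|^2\leq C\db_N^2$ and, for every $\bar y\in\RR^{d_2}$,
\begin{equation}\label{main-bound}
R_N\leq4G(\bar y)+\frac{C}{t_N}\bigg[\Big(1+\|y_0-\bar y\|+\sum_{k<N}\beta_k\delta_k\Big)^2+\sum_{k<N}\beta_kt_k\delta_k^2\bigg]+C\delta_N^2.
\end{equation}
The constant $C$ depends only on $\mu,L,\sigma,C_0$ and an upper bound for $\Lambda_0$.
\item If $\sum_k\beta_k=\infty$ and $\sum_k\beta_k\delta_k^2<\infty$, then $r(y_k)\to v$ almost surely and in mean square, whether or not $v$ is attained.
\end{enumerate}
\end{theorem}
When $v$ is attained, taking $\bar y=y^*$ removes the first term of \eqref{main-bound}. For $\nu=0$, the summability condition in part b) says that $\sum_k\alpha_k\beta_k$ and $\sum_k\beta_k^3/\alpha_k^2$ are finite.

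\section{Lower Bounds and Optimal Rates}\label{sec:lower}
A \emph{problem} consists of $f$, $g$, $\XX$, the initial point and the noise. Let $\mathcal C_\nu$ be the class of problems that satisfy Assumptions \ref{as:f}--\ref{as:noise} with $\mu=1/2$, $L=4$ and $\sigma^2=3$, in which $v$ is attained at some $y^*$, and in which $x_0,y_0,\xstar(y_0),y^*,v$ all have norm at most $2$. These numbers are chosen to accommodate our examples, and the upper bounds hold for any other values. For a given algorithm, define
\[
W_N=\sup_{\mathcal C_\nu}R_N,\qquad\text{and let}\qquad p=4+2\nu.
\]

One might hope to improve the rate by tracking $\xstar(y_k)$ more cleverly. We therefore allow \eqref{fast} to be replaced by any \emph{tracking rule}. Such a rule chooses $x_k$, for $k\geq1$, as a measurable function of the initial point, an independent random seed, and the earlier samples
\[
f(x_i,y_i)+M_{i+1},\qquad g(x_i,y_i)+M'_{i+1},\qquad i<k.
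\]
It may use $\XX$, $N$ and the slow step sizes, but has no other access to $f$ and $g$. This covers adaptive choices of $\alpha_k$, momentum, averaging and filtering in the faster time-scale. Inner loops are covered by allowing $\beta_k=0$. The slow iterate still follows \eqref{slow}. The following is our main result.

\begin{theorem}\label{thm:lower}
Let $\nu\in[0,1]$.
\begin{enumerate}[label=\alph*)]
\item There are absolute constants $c,C>0$ such that the following holds for every $N\geq1$. For all deterministic $\beta_0,\dots,\beta_{N-1}\in[0,1]$ and every tracking rule,
\[
W_N\geq cN^{-1/p}.
\]
Iteration \eqref{iter} with $\alpha_k\equiv\gamma N^{-1+2/p}$ and $\beta_k\equiv\gamma^2N^{-1+1/p}$ has $W_N\leq CN^{-1/p}$.
\item Let $\phi(k)\geq1$ be non-decreasing, with $k^{-1/(2p)}\phi(k)$ eventually non-increasing. If some deterministic infinite sequence $\beta_k\in[0,1]$ and some tracking rule give $W_N=\OO(N^{-1/p}\phi(N))$, then
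\begin{equation}\label{test}
\sum_{k\geq1}\frac{1}{k\,\phi(k)^{p/3}}<\infty.
\end{equation}
Conversely, if \eqref{test} holds, then iteration \eqref{iter} achieves this rate with step sizes that do not depend on $N$.
\end{enumerate}
Both lower bounds already hold for problems with $\XX=\RR$, $d_2=3$ and Gaussian noise.
\end{theorem}

We next return to iteration \eqref{iter} with the step sizes \eqref{poly}. Then $\delta_k\asymp(k+1)^{-\eta}$, where $\eta=\min\{\af/2-\nu(1-\bfr),\ \bfr-\af\}$. Put
\[
\rho=\min\{1-\bfr,\ 2\eta-(1-\bfr)\}=\min\big\{1-\bfr,\ \ \af-(1+2\nu)(1-\bfr),\ \ 3\bfr-2\af-1\big\}.
\]

\begin{theorem}\label{thm:poly}
Consider iteration \eqref{iter} with step sizes \eqref{poly} that satisfy Assumption \ref{as:step}. If $\rho>0$, then as $N\to\infty$,
\[
W_N\asymp\begin{cases}N^{-\rho},&\eta\neq1-\bfr,\\ N^{-\rho}\log^2N,&\eta=1-\bfr.\end{cases}
\]
If $\rho\leq0$, then $\liminf_NW_N>0$.
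\end{theorem}
Theorems \ref{thm:lower} and \ref{thm:poly} are proved in Appendix \ref{app:lower}.

\subsubsection*{Optimal Step Sizes}
The average of the three terms defining $\rho$, with weights proportional to $5+4\nu$, $2$ and $1$, equals $1/p$. Hence $\rho\leq1/p$, with equality only at $(\af,\bfr)=(1-2/p,\,1-1/p)$.

The exponents allowed in \cite{Chandak} satisfy $\af>1/2$ and $2\bfr\geq3\af$. For $\nu=0$ they give $\eta=\af/2>1-\bfr$. The bound $\OO(k^{-(1-\bfr)})$ of \cite[Theorem 2.6]{Chandak} therefore holds unchanged on $\mathcal C_0$, and the choice recommended there approaches the unique optimal pair. For $\nu=1$, exponents near $(1/2,3/4)$ give $\rho$ near $-1/4$, so smaller steps are needed once a fixed point is not guaranteed. Table \ref{tab} compares the two noise models.

\begin{table}[htbp]
\centering\small
\caption{Optimal rates on $\mathcal C_\nu$ for the slow update \eqref{slow} with deterministic step sizes.}\label{tab}
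\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Variance}&\textbf{Best $(\af,\bfr)$}&\textbf{Known horizon}&\textbf{Unknown horizon}\\\hline
Bounded ($\nu=0$)&$(1/2,\,3/4)$&$\Theta(N^{-1/4})$&$\OO(N^{-1/4}\log^cN)$ iff $c>3/4$\\\hline
Quadratic growth ($\nu=1$)&$(2/3,\,5/6)$&$\Theta(N^{-1/6})$&$\OO(N^{-1/6}\log^cN)$ iff $c>1/2$\\\hline
\end{tabular}
\end{table}

\subsection{A Single Hard Problem}
The examples for the last two theorems depend on $N$. The next theorem, proved in Appendix \ref{app:single}, shows that the exponent $\rho$ does not improve when the problem is fixed first.

\begin{theorem}\label{thm:single}
There are maps $f,g$ and an initial point, with $\XX=\RR^2$ and $d_2=3$, with the following property. Take any $\nu\in[0,1]$ and any step sizes \eqref{poly} with $\alpha_0\leq1$ and $\beta_0\leq1/2$. Let $M'_{k+1}=0$ and $M_{k+1}=(0,t_k^\nu\xi_{k+1})$, where the $\xi_k$ are independent standard normal variables. Then the problem belongs to $\mathcal C_\nu$, and for some $c>0$ iteration \eqref{iter} satisfies
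\[
R_N\geq\frac{c\,N^{\min\{-\rho,\,1-\bfr\}}}{\log^4N}\qquad\text{for infinitely many }N.
\]
If $3\bfr<2\af+1$, then $\sup_k\|r(y_k)\|=\infty$ on every sample path, and also when the noise is removed.
\end{theorem}
For $\nu=0$, no part of this problem depends on the step sizes. The last statement applies, for example, to $(\af,\bfr)=(0.6,0.7)$. These step sizes are non-summable and square-summable, and their ratio $\beta_k/\alpha_k$ tends to zero.

\section{Proof Outline}\label{sec:outline}
For the upper bound, we remove the slow noise as in \cite{Chandak}. Let $U_0=0$, $U_{k+1}=(1-\beta_k)U_k+\beta_kM'_{k+1}$ and $z_k=y_k-U_k$. With $w_k=g(x_k,y_k)-h(z_k)$, we have
\begin{equation}\label{z}
z_{k+1}=z_k+\beta_k(r(z_k)+w_k).
\end{equation}
There is no fixed point from which to measure distance, so we compare $z_k$ with an exact KM orbit. We work with $G(z_k)$ because it is almost monotone.

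\begin{lemma}\label{lem:km}
Let $h$ be non-expansive, let $0<\beta_k\leq1/2$, and let \eqref{z} hold for arbitrary vectors $w_k$.
\begin{enumerate}[label=\alph*)]
\item $G(z_{k+1})\leq G(z_k)+2\beta_k\|w_k\|^2$.
\item For every $\bar y$, with $S_N=\|z_0-\bar y\|+\sum_{k<N}\beta_k\|w_k\|$,
\[
G(z_N)\leq2G(\bar y)+\frac1{t_N}\Big(\|r(z_0)\|^2+8S_N^2+3\sum_{k<N}\beta_kt_k\|w_k\|^2\Big).
\]
\end{enumerate}
\end{lemma}

The errors $w_k$ affect the speed of $z_k$, which in turn affects the lag and the noise level. The next lemma controls this feedback.

\begin{lemma}\label{lem:track}
In the setting of Theorem \ref{thm:upper}a), for all $k\leq N$,
\[
\EE\|w_k\|^2+\EE\|x_k-\xstar(y_k)\|^2\leq C\db_k^2,\qquad\EE\|U_k\|^2\leq C\delta_k^2,\qquad\EE\|M'_{k+1}\|^2\leq Ct_k^{2\nu}.
\]
\end{lemma}

For the lower bounds, let $\XX=\RR$ and write $y=(u,s)\in\CC\times\RR$. Given an angle $\theta$, a switch $\chi\in\{0,1\}$, and $1$-Lipschitz functions $\psi,\vartheta:\RR\to\RR$ with $\psi(1)=0$, define
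\begin{equation}\label{family}
f(x,y)=\psi(s),\qquad g(x,y)=\Big(e^{\im\theta}u+\chi\min\{1,|x-\psi(s)|\}\,e^{\im\vartheta(s)},\ s+1\Big).
\end{equation}
Take $x_0=0$ and $y_0=(1,1)$. The noise is $M_{k+1}=s_k^\nu\xi_{k+1}$ and $M'_{k+1}=(s_k^\nu\xi'_{k+1},0)$, for independent standard normal $\xi_k\in\RR$ and $\xi'_k\in\RR^2$.

Here $\xstar(y)=\psi(s)$, and $h(u,s)=(e^{\im\theta}u,s+1)$ is an isometry. Its minimal displacement vector $v=(0,1)$ is attained at the origin. The term containing $\chi$ changes by at most $|x-x'|+2|s-s'|$ between two points, so Assumption \ref{as:f} holds with $L=4$ and the problem is in $\mathcal C_\nu$.

Under any tracking rule, $s_k=t_k$. The drifting coordinate is thus a clock, and $\vartheta$ can use it to keep every tracking error in phase with the rotation. Write $\pi_k=\min\{1,|x_k-\psi(t_k)|\}$.

\begin{lemma}\label{lem:resonance}
For all $\beta_0,\dots,\beta_{N-1}\in[0,1]$ there are $\theta$ and $\vartheta$ such that, for every $\psi$ and every tracking rule,
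\[
R_N\geq\frac1{8t_N}\Big(1+\sum_{k<N}\beta_k\EE\pi_k\Big)^2\ \text{ if }\chi=1,\qquad R_N\geq\frac1{8t_N}\Big(1+\sum_{k<N}\beta_k^2\Big)\ \text{ if }\chi=0.
\]
\end{lemma}

Keeping $\pi_k$ small is a regression problem for the unknown Lipschitz function $\psi$. This explains the exponent. With $\nu=0$ and a constant step $\beta$, there are $1/\beta$ samples per unit length, so the regression error is of order $\beta^{1/3}$. Lemma \ref{lem:resonance} then suggests an error of order $(1+N\beta^{4/3})^2/(N\beta)$, whose minimum is of order $N^{-1/4}$. The recursion \eqref{fast} reaches the regression rate when $\beta^2\asymp\alpha^3$. The next lemma is the rigorous version for arbitrary step sizes.

\begin{lemma}\label{lem:assouad}
Let $\beta_0,\dots,\beta_{N-1}\in[0,1]$. For each integer $j\geq0$ with $2^{j+1}\leq t_N$, put
\[
N_j=\min\{k:t_k\geq2^{j+1}\},\qquad Z_j=\min\big\{2^j,\ (2^{jp}/N_j)^{1/3}\big\}.
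\]
Then every tracking rule has $W_N\geq\big(1+\sum_jZ_j\big)/(480\,t_N)$.
\end{lemma}
The contributions $Z_j$ of different scales add up, which leads to the series \eqref{test}.

For Theorem \ref{thm:single}, we place infinitely many rotations in the same plane and let the drift switch them off one after another. The next lemma does this while preserving non-expansiveness.

\begin{lemma}\label{lem:switch}
For each $T\geq1$ there is a $1$-Lipschitz map $q_T$ from $\CC\times\RR$ to itself such that:
\begin{enumerate}[label=\alph*)]
\item $y\mapsto y+q_T(y)$ is non-expansive, and the last coordinate of $q_T$ is non-negative;
\item $q_T(u,s)=0$ whenever $|u|\leq T^{-7}s$;
\item $\big\|q_T(u,s)+\big(u/(1+\im\sqrt T),\,0\big)\big\|^2\leq T^{-7}|u|(|u|+s)$ whenever $s\geq0$.
\end{enumerate}
\end{lemma}

\section{Application: Lagrangian Optimization with Infeasible Constraints}\label{sec:app}
Consider maximizing $H(x)$ over $x\in\XX$ subject to $Ax=b_0$, with the iteration of \cite[Section 5.3]{Chandak}:
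\begin{equation}\label{lagr}
x_{k+1}=\PP_\XX\big(x_k+\alpha_k(\nabla H(x_k)-A^Ty_k+M_{k+1})\big),\qquad y_{k+1}=y_k+\beta_k(Ax_k-b_0).
\end{equation}
The analysis there assumes Slater's condition. We do not assume feasibility. For compact convex $\XX$, let $\bar b$ be the element of least norm in $A\XX-b_0$. It vanishes exactly when the constraints are feasible.

\begin{corollary}\label{cor}
Let $H$ be strongly concave with Lipschitz gradient, let $\XX$ be non-empty, compact and convex, let $A\neq0$, and let Assumption \ref{as:noise} hold with $\nu=0$. Use the step sizes \eqref{poly} with $\af+\bfr>1$, $3\bfr>2\af+1$ and $K_1$ large enough. Then $\EE\|Ax_k-b_0-\bar b\|^2\to0$. If, in addition, $\XX$ is a polytope, $\af>1/2$ and $2\bfr\geq3\af$, then this expectation is $\OO(k^{-(1-\bfr)})$.
\end{corollary}
The proof is in Appendix \ref{app:cor}. Over a polytope, the unchanged algorithm thus finds the smallest constraint violation at the rate $\OO(k^{-1/4+\epsilon})$. Our lower bounds are not claimed for this more structured problem.

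\section{Conclusion}\label{sec:concl}
For bounded variance, the rate of \cite{Chandak} extends from mappings with a fixed point to mappings whose minimal displacement vector is attained. On this class its exponent cannot be improved by other deterministic slow step sizes or by any other treatment of the faster time-scale. The reason is that the fast iterate has to solve a nonparametric regression problem along the path of the slow iterate.

The lower bounds use $v\neq0$, deterministic slow step sizes, and the slow update \eqref{slow}. They do not exclude better rates when a fixed point exists, when $\beta_k$ depends on the samples, or when the slow update is anchored or corrected as in \cite{SA-nonexp}. It would be interesting to know how much the last two changes can gain in the absence of fixed points.

\appendix
\section{Proofs required for Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Proof for Lemma \ref{lem:km}}
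\begin{proof}
a) Let $D=r(z_{k+1})-r(z_k)$. By \eqref{coco} and \eqref{z}, $2\langle D,r(z_k)+w_k\rangle\leq-\|D\|^2/\beta_k$. Hence
\[
G(z_{k+1})-G(z_k)=\|D\|^2+2\langle D,r(z_k)\rangle\leq-\frac{1-\beta_k}{\beta_k}\|D\|^2+2\|D\|\|w_k\|\leq\frac{\beta_k}{1-\beta_k}\|w_k\|^2,
\]
which is at most $2\beta_k\|w_k\|^2$.

b) Let $\bar z_0=\bar y$ and $\bar z_{k+1}=\bar z_k+\beta_kr(\bar z_k)$. Part a) gives $G(\bar z_k)\leq G(\bar y)$. Put $\Delta_k=z_k-\bar z_k$ and $D_k=r(z_k)-r(\bar z_k)$, so that $\Delta_{k+1}=\Delta_k+\beta_kD_k+\beta_kw_k$. By \eqref{coco},
\[
\|\Delta_k+\beta_kD_k\|^2\leq\|\Delta_k\|^2-\tfrac12\beta_k\|D_k\|^2.
\]
Induction gives $\|\Delta_k+\beta_kD_k\|\leq\|\Delta_k\|\leq S_k$. Since $2S_k\beta_k\|w_k\|+\beta_k^2\|w_k\|^2=S_{k+1}^2-S_k^2$, it follows that
\[
\|\Delta_{k+1}\|^2\leq\|\Delta_k\|^2-\tfrac12\beta_k\|D_k\|^2+S_{k+1}^2-S_k^2.
\]
Summing this inequality, and separately summing the recursion for $\Delta_k$, yields
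\[
\sum_{k<N}\beta_k\|D_k\|^2\leq2S_N^2,\qquad\Big\|\sum_{k<N}\beta_kD_k\Big\|\leq2S_N.
\]
Next, by \eqref{gap},
\begin{align*}
G(z_k)&=G(\bar z_k)+\|D_k\|^2+2\langle r(\bar z_k)-v,D_k\rangle+2\langle v,D_k\rangle\\
&\leq2G(\bar y)+2\|D_k\|^2+2\langle v,D_k\rangle.
\end{align*}
Therefore
\[
\sum_{k<N}\beta_kG(z_k)\leq2t_NG(\bar y)+4S_N^2+4\|v\|S_N\leq2t_NG(\bar y)+8S_N^2+\|v\|^2.
\]
By part a), $G(z_N)\leq G(z_k)+2\sum_{i=k}^{N-1}\beta_i\|w_i\|^2$. Sum these inequalities over $k<N$ with weights $\beta_k$, and add the one for $k=0$ with weight $1$. This gives
\[
t_NG(z_N)\leq G(z_0)+\sum_{k<N}\beta_kG(z_k)+2\sum_{i<N}\beta_it_{i+1}\|w_i\|^2.
\]
The claim follows from $G(z_0)+\|v\|^2=\|r(z_0)\|^2$ and $t_{i+1}\leq\frac32t_i$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:track}}\label{app:track}
\begin{proof}
All second moments below are finite, by induction on $k$. Define
\[
X_k=\EE\|x_k-\xstar(z_k)\|^2,\qquad Y_k=\EE\|U_k\|^2,\qquad\Lambda_k=\Lambda_0+2\sum_{i<k}\beta_i\EE\|w_i\|^2.
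\]
The constants $\Gamma_1,\Gamma,\Gamma_2\geq1$ below depend only on $\mu,L,\sigma$.

\subsubsection*{Size of the Noise}
Assumption \ref{as:f} and Lemma \ref{lem:km}a) give
\begin{equation}\label{w}
\EE\|w_k\|^2\leq2L^2(X_k+Y_k),\qquad\EE\|r(z_k)\|^2\leq\Lambda_k.
\end{equation}
By the Cauchy--Schwarz inequality, $\EE\|z_k-y_0\|^2\leq t_k\sum_{i<k}\beta_i\EE\|r(z_i)+w_i\|^2\leq3t_k^2\Lambda_k$. Also,
\[
\|x_k\|+\|y_k\|\leq\|\xstar(y_0)\|+\|y_0\|+(L_0+1)\|z_k-y_0\|+\|x_k-\xstar(z_k)\|+\|U_k\|.
\]
Now use Assumption \ref{as:noise}, Jensen's inequality, and $(a+b)^\nu\leq a^\nu+b$ for $a\geq1$ and $b\geq0$. Since $\Lambda_k\geq1$, we obtain
\begin{equation}\label{noise}
\EE\big[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\big]\leq\Gamma_1(t_k^{2\nu}\Lambda_k+X_k+Y_k).
\end{equation}

\subsubsection*{Recursive Bounds}
Write $x^*_k=\xstar(z_k)$. The vector $f(x_k^*,z_k)-x_k^*$ lies in the normal cone of $\XX$ at $x_k^*$, so $x_k^*=\PP_\XX(x_k^*+\alpha_k(f(x_k^*,z_k)-x_k^*))$. Non-expansiveness of the projection, the martingale property, and convexity of the square then give
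\begin{align*}
\EE\|x_{k+1}-x_k^*\|^2&\leq\EE\big((1-\mu'\alpha_k)\|x_k-x_k^*\|+\alpha_kL\|U_k\|\big)^2+\alpha_k^2\EE\|M_{k+1}\|^2\\
&\leq(1-\mu'\alpha_k)X_k+(L^2/\mu')\alpha_kY_k+\alpha_k^2\EE\|M_{k+1}\|^2.
\end{align*}
Moreover, $\EE\|x_{k+1}^*-x_k^*\|^2\leq2L_0^2\beta_k^2(\Lambda_k+\EE\|w_k\|^2)$. Combine the two bounds using $\|a+b\|^2\leq(1+\kappa)\|a\|^2+(1+1/\kappa)\|b\|^2$ with $\kappa=\mu'\alpha_k/2$. We also have $Y_{k+1}=(1-\beta_k)^2Y_k+\beta_k^2\EE\|M'_{k+1}\|^2$. With \eqref{w} and \eqref{noise}, these relations give
\begin{align}
X_{k+1}&\leq\Big(1-\frac{\mu'\alpha_k}2\Big)X_k+\Gamma\alpha_k\Big[Y_k+\Big(t_k^{2\nu}\alpha_k+\frac{\beta_k^2}{\alpha_k^2}\Big)\Lambda_k+\Big(\alpha_k+\frac{\beta_k^2}{\alpha_k^2}\Big)(X_k+Y_k)\Big],\label{X}\\
Y_{k+1}&\leq\Big(1-\frac{3\beta_k}2\Big)Y_k+\Gamma\beta_k^2(t_k^{2\nu}\Lambda_k+X_k+Y_k).\label{Y}
\end{align}
So far we have only used $\alpha_k,\beta_k\leq1/2$. We now fix
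\[
K=\frac{20\Gamma}{\mu'},\qquad\gamma=\frac1{2\Gamma(9K+10)}.
\]
In particular, $\gamma(K+1)\leq1$ and $\gamma\leq\mu'/8$.

\subsubsection*{Induction}
We claim that
\begin{equation}\label{ind}
X_k\leq K\db_k^2\Lambda_k,\qquad Y_k\leq t_k^{2\nu}\alpha_k\Lambda_k.
\end{equation}
This holds at $k=0$, because $X_0\leq2\Lambda_0$, $\db_0\geq1$ and $Y_0=0$. Suppose it holds at $k$. Then $Y_k\leq\db_k^2\Lambda_k$, and the bracket in \eqref{X} is at most $5\db_k^2\Lambda_k$. Thus
\[
X_{k+1}\leq K(1-\mu'\alpha_k/4)\db_k^2\Lambda_k\leq K(1-\beta_k)^2\db_k^2\Lambda_k\leq K\db_{k+1}^2\Lambda_{k+1}.
\]
The last step uses $\db_{k+1}\geq(1-\beta_k)\db_k$, which holds term by term under Assumption \ref{as:step}. Since $\db_k\leq3t_k^\nu$ and $\beta_k\leq\gamma\alpha_k$, \eqref{Y} gives
\[
Y_{k+1}\leq\Big(1-\frac{3\beta_k}2+\Gamma\gamma(9K+10)\beta_k\Big)t_k^{2\nu}\alpha_k\Lambda_k=(1-\beta_k)t_k^{2\nu}\alpha_k\Lambda_k\leq t_{k+1}^{2\nu}\alpha_{k+1}\Lambda_{k+1}.
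\]
This proves \eqref{ind}. By \eqref{w}, it follows that $\Lambda_{k+1}\leq(1+\Gamma_2\beta_k\db_k^2)\Lambda_k$. For an absolute constant $C$,
\begin{equation}\label{exp}
\sum_k\beta_kt_ke^{1-t_k}\leq C\sum_k\frac{\beta_k}{t_kt_{k+1}}\leq C.
\end{equation}
Hence $\sum_{k<N}\beta_k\db_k^2\leq2C_0+C$, and $\Lambda_k\leq C$ for $k\leq N$. The lemma now follows from \eqref{w}, \eqref{noise}, \eqref{ind} and $\|\xstar(y_k)-\xstar(z_k)\|\leq L_0\|U_k\|$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}
\begin{proof}
a) By \eqref{gap} and the Lipschitz property of $r$,
\begin{equation}\label{yz}
\|r(y_N)-v\|^2\leq2G(z_N)+8\|U_N\|^2.
\end{equation}
Minkowski's inequality and Lemma \ref{lem:track} give $(\EE S_N^2)^{1/2}\leq\|y_0-\bar y\|+C\sum_{k<N}\beta_k\db_k$. Take expectations in Lemma \ref{lem:km}b), apply Lemma \ref{lem:track} to the remaining terms, and use \eqref{exp} to replace $\db_k$ by $\delta_k$ in the sums. This proves \eqref{main-bound}. The tracking bound is part of Lemma \ref{lem:track}.

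b) Let $a_k\geq0$ satisfy $\sum_k\beta_ka_k^2<\infty$. Split the sums below at a fixed index $n$, and use $t_N\to\infty$ and the Cauchy--Schwarz inequality. This shows that
\[
\limsup_N\frac1{t_N}\Big[\Big(\sum_{k<N}\beta_ka_k\Big)^2+\sum_{k<N}\beta_kt_ka_k^2\Big]\leq2\sum_{k\geq n}\beta_ka_k^2.
\]
Since $n$ is arbitrary, the left side is zero. We first apply this with $a_k=\delta_k$. We also have $\delta_k\to0$, because $\liminf_k\delta_k=0$ and $\delta_k^2-\delta_{k+1}^2\leq2\beta_k\delta_k^2$ imply $\delta_N^2\leq2\sum_{k\geq N}\beta_k\delta_k^2$. So \eqref{main-bound} gives $\limsup_NR_N\leq4G(\bar y)$ for every $\bar y$, and $R_N\to0$ by \eqref{gap}.

By Lemma \ref{lem:track}, $\sum_k\beta_k\|w_k\|^2<\infty$ almost surely. Taking $a_k=\|w_k\|$ and using Lemma \ref{lem:km}b) gives $G(z_N)\to0$ almost surely. Finally,
\[
\EE[\|U_{k+1}\|^2\mid\FF_k]\leq\|U_k\|^2+\beta_k^2\EE[\|M'_{k+1}\|^2\mid\FF_k],\qquad\sum_k\beta_k^2\EE\|M'_{k+1}\|^2\leq C\sum_k\beta_k\delta_k^2<\infty.
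\]
By the Robbins--Siegmund theorem \cite{RS}, $\|U_k\|^2$ converges almost surely. Its limit is zero since $\EE\|U_k\|^2\to0$. Now \eqref{yz} completes the proof.
\end{proof}

\section{Proofs required for Theorems \ref{thm:lower} and \ref{thm:poly}}\label{app:lower}

\subsection{Proof for Lemma \ref{lem:resonance}}
\begin{proof}
Let $\theta=\arccos(1-1/(4t_N))$. Then $\cos\theta\geq3/4$, $\tan\theta\leq1$, and
\[
\|r(u,s)-v\|^2=|e^{\im\theta}-1|^2|u|^2=\frac{|u|^2}{2t_N}.
\]
Put $\zeta_k=1-\beta_k+\beta_ke^{\im\theta}$. Since $|\zeta_k|\geq1-\beta_k/(4t_N)$, any product of the $|\zeta_k|$ over distinct indices $k<N$ is at least $3/4$. Moreover, $0\leq\arg\zeta_k\leq\theta$ and $\arg\zeta_k\leq\beta_k\tan\theta\leq\beta_k$. The values $\vartheta(t_k)=\sum_{i<k}\arg\zeta_i$, for $k\leq N$, are therefore consistent when some $\beta_k$ vanish, and they extend to a $1$-Lipschitz function on $\RR$.

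The first component of \eqref{slow} is
\[
u_{k+1}=\zeta_ku_k+\chi\beta_k\pi_ke^{\im\vartheta(t_k)}+\beta_kt_k^\nu\xi'_{k+1}.
\]
If $\chi=1$, the numbers $\tilde u_k=e^{-\im\vartheta(t_k)}\EE u_k$ satisfy $\tilde u_0=1$ and
\[
\operatorname{Re}\tilde u_{k+1}=|\zeta_k|\operatorname{Re}\tilde u_k+\beta_k\cos(\arg\zeta_k)\,\EE\pi_k.
\]
Hence $\operatorname{Re}\tilde u_N\geq\frac34+\frac9{16}\sum_{k<N}\beta_k\EE\pi_k$. The first bound follows from $\EE|u_N|^2\geq(\operatorname{Re}\tilde u_N)^2$.

If $\chi=0$, then $\EE|u_{k+1}|^2\geq|\zeta_k|^2\EE|u_k|^2+\beta_k^2$. So $\EE|u_N|^2\geq\frac9{16}(1+\sum_{k<N}\beta_k^2)$, which gives the second bound.
\end{proof}

\subsection{Proof for Lemma \ref{lem:assouad}}
\begin{proof}
We use the family \eqref{family}, with $\theta$ and $\vartheta$ from Lemma \ref{lem:resonance}.

\subsubsection*{The Target Functions}
Fix $j$ with $2^{j+1}\leq t_N$ and write $T=2^j$. Split $[T,2T)$ into $m=\lceil2T^2/Z_j\rceil$ half-open cells of equal length $\varepsilon=T/m$. Since $Z_j\leq T$ and $Z_j^3\leq T^p/N_j$,
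\begin{equation}\label{cell}
\frac{Z_j}{3T}\leq\varepsilon\leq\frac{Z_j}{2T}\leq\frac12,\qquad\varepsilon^3\leq\frac{T^{1+2\nu}}{8N_j}.
\end{equation}
At most $N_j$ indices $k$ have $t_k\in[T,2T)$. Call a cell $I$ \emph{light} if $t_k\in I$ for at most $2N_j/m$ indices. At least $m/2$ cells are light.

For a light cell $I$, let $\psi_I(s)=\operatorname{dist}(s,\RR\setminus I)$. This tent function has height $\varepsilon/2$ and integral $\varepsilon^2/4$. Summing over the light cells of all scales $j$, define
\[
\Psi=\sum_I\psi_I,\qquad\psi^\omega=\sum_I\omega_I\psi_I\quad\text{for signs }\omega_I\in\{-1,1\}.
\]
These functions are $1$-Lipschitz and vanish at $s=1$. Scale $j$ contributes at least $m\varepsilon^2/8=T\varepsilon/8\geq Z_j/24$ to the integral of $\Psi$. Comparing the integral with its Riemann sum gives
\begin{equation}\label{riemann}
\frac1{24}\sum_jZ_j\leq\int_1^{t_N}\Psi(s)\,ds\leq\sum_{k<N}\beta_k\Psi(t_k)+\frac12\sum_{k<N}\beta_k^2.
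\end{equation}

\subsubsection*{The Signs Cannot Be Learned}
Let $\chi=1$. Let $P_\omega$ be the joint law of the seed and the first $N$ pairs of samples when $\psi=\psi^\omega$. Suppose that $\omega$ and $\omega'$ differ only at a light cell $I$ of scale $j$.

Given the seed and the earlier samples, the point $(x_k,y_k)$ is the same in both problems. The random coordinates of the next samples are independent Gaussians with variance $t_k^{2\nu}$. The means agree in the two problems if $t_k\notin I$. If $t_k\in I$, the means of the fast sample differ by at most $\varepsilon$, and so do the means of the slow sample. The chain rule for relative entropy and \eqref{cell} give
\[
\operatorname{KL}(P_\omega\,\|\,P_{\omega'})\leq\frac{2N_j}m\cdot\frac{\varepsilon^2}{T^{2\nu}}=\frac{2N_j\varepsilon^3}{T^{1+2\nu}}\leq\frac14.
\]
By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$.

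For $t_k\in I$ and any $x\in\RR$,
\[
\min\{1,|x-\psi_I(t_k)|\}+\min\{1,|x+\psi_I(t_k)|\}\geq2\psi_I(t_k).
\]
Set $x=x_k$ and integrate against the measure $\min(P_\omega,P_{\omega'})$, whose mass is at least $1/2$. This gives $\EE_\omega\pi_k+\EE_{\omega'}\pi_k\geq\psi_I(t_k)$. Hence, for every $k<N$, the average of $\EE_\omega\pi_k$ over all sign patterns is at least $\Psi(t_k)/2$. Consequently, some $\omega$ satisfies
\[
S:=\sum_{k<N}\beta_k\EE_\omega\pi_k\geq\frac12\sum_{k<N}\beta_k\Psi(t_k).
\]

\subsubsection*{Final Bound}
Let $Q=\sum_{k<N}\beta_k^2$. By \eqref{riemann}, $2S+Q/2\geq\sum_jZ_j/24$, so $\max\{S,Q\}\geq\sum_jZ_j/60$. The two cases of Lemma \ref{lem:resonance} give $W_N\geq(1+\max\{S,Q\})/(8t_N)$, which proves the lemma.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}
\begin{proof}
We prove the lower and upper bounds of each part in turn.

\subsubsection*{Part a)}
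If $t_N<2$, Lemma \ref{lem:assouad} gives $W_N\geq c$. Otherwise, take the largest $j$ with $2^{j+1}\leq t_N$, and let $T=2^j>t_N/4$. As $N_j\leq N$, the lemma gives
\[
W_N\geq c\Big(\frac1T+\min\big\{1,\ (T^{p-3}/N)^{1/3}\big\}\Big).
\]
The first term is at least $N^{-1/p}$ if $T\leq N^{1/p}$. The second is at least $N^{-1/p}$ otherwise.

The stated constant step sizes satisfy Assumption \ref{as:step}. They give $t_N\asymp N^{1/p}$ and $\delta_k\leq CN^{-1/p}$ for $k\leq N$. The three sums in Theorem \ref{thm:upper}a) are then bounded independently of $N$, and \eqref{main-bound} with $\bar y=y^*$ gives $W_N\leq CN^{-1/p}$.

\subsubsection*{Necessity of \eqref{test}}
The assumed rate implies $W_N=\OO(N^{-1/(2p)})$. By Lemma \ref{lem:assouad}, $t_N\to\infty$, so $N_j$ is defined for every $j$ and tends to infinity. Put $H_j=1+\sum_{i\leq j}Z_i$. Since $t_{N_j}\leq3\cdot2^j$, the lemma at $N=N_j$ gives
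\begin{equation}\label{H}
H_j\leq C2^jN_j^{-1/p}\phi(N_j)\leq C2^jN_j^{-1/(2p)}.
\end{equation}
This has two consequences for large $j$. First, $H_j\geq1$ implies $N_j\leq B^j$ for a fixed integer $B\geq2$. Second, $Z_j\leq H_j<2^j$, so $Z_j=(2^{jp}/N_j)^{1/3}$. The first inequality in \eqref{H} then reads $H_j\leq CZ_j^{3/p}\phi(N_j)$. Therefore
\[
\phi(B^j)^{-p/3}\leq\phi(N_j)^{-p/3}\leq C\frac{H_j-H_{j-1}}{H_j^{p/3}}\leq C\int_{H_{j-1}}^{H_j}\frac{dz}{z^{p/3}}.
\]
The right side is summable in $j$ because $p>3$. The terms of \eqref{test} with $B^j\leq k<B^{j+1}$ add up to at most $B\phi(B^j)^{-p/3}$, so \eqref{test} holds.

\subsubsection*{Sufficiency of \eqref{test}}
Let $\tau_n=n^{1/p}/\phi(n)$. For a large integer $K_1$ and $n=k+K_1$, choose
\[
\beta_k=\frac{\tau_n}n,\qquad\alpha_k=\Big(\frac{\tau_n^{1-\nu}}n\Big)^{2/3}.
\]
The hypotheses on $\phi$ give
\begin{equation}\label{tau}
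(m/n)^{1/p}\leq\tau_m/\tau_n\leq(m/n)^{1/(2p)}\qquad\text{for }K_1\leq m\leq n.
\end{equation}
Hence $\tau_n\to\infty$, and both step sizes decrease to zero with successive ratios $1-\OO(1/n)$. Direct substitution gives
\[
\frac{\beta_k}{\alpha_k}=\tau_n^\nu\sqrt{\alpha_k}=\frac{\phi(n)^{-p/3}}{\tau_n}\to0.
\]
Since also $n\beta_k\to\infty$, Assumption \ref{as:step} holds for large $K_1$. Summing $\tau_m/m$ with the help of \eqref{tau} gives $t_k\asymp\tau_n$. Thus $\delta_k\asymp\phi(n)^{-p/3}/\tau_n$, and each of $\beta_k\delta_k$, $\beta_k\delta_k^2$ and $\beta_kt_k\delta_k^2$ is $\OO(n^{-1}\phi(n)^{-p/3})$. These terms are summable by \eqref{test}. Theorem \ref{thm:upper}a) now gives $W_N=\OO(1/\tau_{N+K_1})=\OO(N^{-1/p}\phi(N))$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:poly}}
\begin{proof}
We have $t_N\asymp N^{1-\bfr}$. Let $A_N$ equal $1$, $\log N$ or $N^{1-\bfr-\eta}$ according as $\eta>1-\bfr$, $\eta=1-\bfr$ or $\eta<1-\bfr$. Then
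\[
1+\sum_{k<N}\beta_k\delta_k\asymp A_N,\qquad\sum_{k<N}\beta_kt_k\delta_k^2+t_N\delta_N^2=\OO(A_N^2).
\]
The condition $\rho>0$ is equivalent to $2\eta>1-\bfr$, and hence to $\sum_k\beta_k\delta_k^2<\infty$. In that case Theorem \ref{thm:upper}a) gives $W_N=\OO(A_N^2/N^{1-\bfr})$, which is the stated order.

For the lower bound, use \eqref{family} with $\chi=1$ and $\psi(s)=s-1$. Under \eqref{fast}, the variable $\psi(t_k)-x_k$ is Gaussian with mean $\ell_k$ and variance $V_k$, where $\ell_0=V_0=0$ and
\begin{equation}\label{lV}
\ell_{k+1}=(1-\alpha_k)\ell_k+\beta_k,\qquad V_{k+1}=(1-\alpha_k)^2V_k+\alpha_k^2t_k^{2\nu}.
\end{equation}
Unroll these recursions and keep only the last $n=\lfloor1/(4\alpha_k)\rfloor$ terms. Since $n=o(k)$, for large $k$ and $k-n\leq i<k$ we have $\alpha_i\leq2\alpha_k$ and $t_i\geq t_k/2$. In particular, the product of the factors $1-\alpha_i$ over this range is at least $1/2$. Hence, for large $k$,
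\begin{equation}\label{lV-lower}
\ell_k\geq\frac{n\beta_k}2\geq c\,\frac{\beta_k}{\alpha_k},\qquad V_k\geq\frac{n\alpha_k^2t_k^{2\nu}}{16}\geq c\,\alpha_kt_k^{2\nu}.
\end{equation}
A Gaussian exceeds its mean by at least one standard deviation with probability greater than $1/7$. So $\EE\pi_k\geq c\min\{1,\delta_k\}$ for large $k$, and Lemma \ref{lem:resonance} gives
\[
W_N\geq\frac c{N^{1-\bfr}}\Big(1+\sum_{k<N}\beta_k\min\{1,\delta_k\}\Big)^2.
\]
If $\rho>0$, then $\delta_k\to0$ and this matches the upper bound. If $\rho\leq0$, then $\min\{1,\delta_k\}\geq c(k+1)^{-(1-\bfr)/2}$, and the right side is bounded away from zero.
\end{proof}

\section{Proofs required for Theorem \ref{thm:single}}\label{app:single}

\subsection{Proof for Lemma \ref{lem:switch}}
\begin{proof}
Let $\kappa=T^{-7}$, $\mathcal K=\{(u,s):s\geq\kappa|u|\}$ and $J(u,s)=((1+\im\sqrt T)u,\,s)$. Then $\langle Jz,z\rangle=\|z\|^2$. A continuous strongly monotone variational inequality on a non-empty closed convex set has a unique solution \cite[Theorem 2.3.3]{FP}. We may therefore define $q=q_T(y)$ as the unique point of $\mathcal K$ with
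\begin{equation}\label{VI}
\langle Jq+y,z-q\rangle\geq0\qquad\text{for all }z\in\mathcal K.
\end{equation}

a) Let $q'=q_T(y')$. Testing each of the two inequalities with the other solution and adding gives $\langle q-q',y-y'\rangle\leq-\|q-q'\|^2$. Hence $q_T$ and $y\mapsto y+q_T(y)$ are both $1$-Lipschitz. The last coordinate of $q$ is non-negative because $q\in\mathcal K$.

b) If $|u|\leq\kappa s$, then $\langle y,z\rangle\geq0$ for all $z\in\mathcal K$. So $q=0$ solves \eqref{VI}.

c) Let $q^0=(-u/(1+\im\sqrt T),0)$ and $D=q-q^0$, so that $Jq+y=JD+(0,s)$. Let $D_s$ be the last coordinate of $D$, which is also that of $q$. Since $q_T(0,s)=0$ and $q_T$ is $1$-Lipschitz, $0\leq D_s\leq|u|$. Taking $z=q^0+(0,\kappa\|q^0\|)\in\mathcal K$ in \eqref{VI} gives
\[
0\leq-\|D\|^2-sD_s+\kappa\|q^0\|(D_s+s).
\]
As $sD_s\geq0$ and $\|q^0\|\leq|u|$, we get $\|D\|^2\leq\kappa|u|(|u|+s)$.
\end{proof}

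\subsection{Proof for Theorem \ref{thm:single}}
\begin{proof}
We first define the problem, and then bound the residual along every sample path.

\subsubsection*{The Problem}
Let $\Omega(t)=1+\int_0^{t-1}dz/\log(e+z)$ for $t\geq1$. Then $\Omega(t)\leq t$ and $\Omega(t)=o(t)$. Put $T_0=1$. For $j=1,2,\dots$, choose first $\tau_j\geq1$ and then $T_j\geq T_{j-1}$ such that
\begin{equation}\label{T}
\Omega(t)\leq T_{j-1}^{-7}\,t\ \text{ for all }t\geq\tau_j,\qquad\log T_j\geq2^{j+5}4^{\tau_j}.
\end{equation}
Let $q=\sum_{j\geq1}2^{-j}q_{T_j}$, $v=(0,1)$ and $h(y)=y+v+q(y)$. By Lemma \ref{lem:switch}, the series converges, $h$ is non-expansive, and $\|q(u,s)\|\leq|u|$ for $s\geq0$. The last coordinate of $r=v+q$ is at least $1$, and $r(0)=v$. So $v$ is the minimal displacement vector, and it is attained.

Let $\Pi$ be the projection of $\CC$ onto the closed unit disc. For $x\in\RR^2$, define
\begin{gather*}
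f(x,y)=(s-1,0),\qquad\pi(x,y)=\min\Big\{\|x-(s-1,0)\|,\ \frac1{\log(e+|s|)}\Big\},\\
g(x,y)=h(y)+\big(\pi(x,y)\Pi(u),\,0\big),
\end{gather*}
with $x_0=0$ and $y_0=(1,1)$. Then $g(\xstar(y),y)=h(y)$. The product $\pi\Pi$ changes by at most $\|x-x'\|+2\|y-y'\|$ between two points, so Assumption \ref{as:f} holds with $L=4$. In this proof, $\pi_k$ denotes $\pi(x_k,y_k)$.

\subsubsection*{Bounds Valid at All Times}
We have $s_{k+1}-s_k\geq\beta_k$, and hence $s_k\geq t_k$. This verifies Assumption \ref{as:noise}, so the problem is in $\mathcal C_\nu$.

The sequence $(0,t_k)$ is an exact KM orbit of $h$, and each KM step is non-expansive. Therefore
\[
\|y_k-(0,t_k)\|\leq1+\sum_{i<k}\frac{\beta_i}{\log(e+t_i)}\leq\Omega(t_k).
\]
In particular, $|u_k|\leq\Omega(t_k)\leq t_k$ and $s_k\leq2t_k$.

Since $\Pi(u_k)$ is a non-negative multiple of $u_k$ and $\|q(y_k)\|\leq|u_k|$, we also have $|u_{k+1}|\geq(1-\beta_k)|u_k|\geq4^{-\beta_k}|u_k|$. Thus $|u_k|\geq4^{1-t_k}$.

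\subsubsection*{The $j$-th Window}
Fix $j\geq2$. Let $k_j$ be the first index with $t_k\geq\tau_j$, and let $n_j$ be the last index with $t_k\leq T_j$. With $b_j=4^{-\tau_j}$, we have $|u_{k_j}|\geq b_j$.

Let $k_j\leq k\leq n_j$. By \eqref{T} and Lemma \ref{lem:switch}b), $q_{T_i}(y_k)=0$ for $i<j$. For $i\geq j$, the right side in Lemma \ref{lem:switch}c) is at most $3T_j^{-5}\leq T_j^{-4}$. Hence
\begin{equation}\label{approx}
\|q(y_k)+(\lambda_ju_k,0)\|\leq T_j^{-2},\qquad\text{where }\lambda_j=\sum_{i\geq j}\frac{2^{-i}}{1+\im\sqrt{T_i}}.
\end{equation}
We have $\operatorname{Re}\lambda_j\leq1/(2T_j)$. The imaginary parts of the summands have the same sign, so $|\lambda_j|\geq2^{-j-1}T_j^{-1/2}$.

Taking the component of $u_{k+1}$ in the direction of $u_k$ gives
\[
|u_{k+1}|\geq\Big(1-\frac{\beta_k}{2T_j}\Big)|u_k|+\beta_k\pi_k\min\{1,|u_k|\}-\beta_kT_j^{-2}.
\]
Since $\sum_{k<n_j}\beta_k\leq T_j$, unrolling yields, for $k_j\leq n\leq n_j$,
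\[
|u_n|\geq\frac{b_j}2-\frac1{T_j}+\frac12\sum_{k=k_j}^{n-1}\beta_k\pi_k\min\{1,|u_k|\}.
\]
By \eqref{T}, $1/T_j\leq b_j/4$, so $|u_n|\geq b_j/4$ throughout the window. Inserting this in the sum gives $|u_{n_j}|\geq(b_j/8)(1+\sum_{k=k_j}^{n_j-1}\beta_k\pi_k)$. Also by \eqref{T}, $|\lambda_j|b_j/8\geq2/(\sqrt{T_j}\log T_j)$. Since $T_j^{-2}\leq1/(\sqrt{T_j}\log T_j)$, \eqref{approx} gives, on every sample path,
\begin{equation}\label{path}
\|r(y_{n_j})-v\|\geq\frac1{\sqrt{T_j}\log T_j}\Big(1+\sum_{k=k_j}^{n_j-1}\beta_k\pi_k\Big).
\end{equation}

\subsubsection*{Final Bounds}
For the step sizes \eqref{poly}, $T_j\asymp n_j^{1-\bfr}$. Since $\tau_j\leq\log T_j$, we have $k_j\leq n_j/2$ for large $j$.

Let $\ell_k$ and $V_k$ be as in \eqref{lV}. Because $s_{k+1}-s_k\geq\beta_k$, induction shows that the first coordinate of $\xstar(y_k)-x_k$ is at least $\ell_k$ on every path. The second coordinate is a centered Gaussian with variance $V_k$. By \eqref{lV-lower} and $s_k\leq2T_j$,
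\[
\EE\pi_k\geq\frac{c\min\{1,\delta_k\}}{\log n_j}\qquad\text{for }n_j/2\leq k<n_j\text{ and large }j.
\]
Take expectations in \eqref{path} and apply Jensen's inequality. For $N=n_j$ and large $j$, this gives
\[
R_N\geq\frac{c\big(1+N^{1-\bfr-\max\{\eta,0\}}\big)^2}{N^{1-\bfr}\log^4N}\geq\frac{c\,N^{\min\{-\rho,\,1-\bfr\}}}{\log^4N}.
\]
The first coordinate alone gives $\pi_k\geq ck^{\af-\bfr}$ in the same range, whatever the noise. So \eqref{path} also implies $\|r(y_N)-v\|^2\geq cN^{1+2\af-3\bfr}/\log^2N$ for $N=n_j$. This tends to infinity when $3\bfr<2\af+1$.
\end{proof}

\section{Proof for Corollary \ref{cor}}\label{app:cor}
\begin{proof}
Let $H$ be $m$-strongly concave with $\ell$-Lipschitz gradient. Put $c_1=m/\ell^2$, $c_2=m/\|A\|^2$, and
\[
f(x,y)=x+c_1(\nabla H(x)-A^Ty),\qquad g(x,y)=y+c_2(Ax-b_0).
\]
Then \eqref{lagr} is iteration \eqref{iter} with step sizes $\alpha_k/c_1$ and $\beta_k/c_2$ and rescaled noise. The map $f(\cdot,y)$ is a contraction with factor $\sqrt{1-m^2/\ell^2}$, and $\xstar(y)$ maximizes $H(x)-\langle y,Ax\rangle$ over $\XX$. With $D=\xstar(y)-\xstar(y')$, adding the two optimality conditions gives
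\[
\langle AD,y-y'\rangle\leq-m\|D\|^2\leq-c_2\|AD\|^2.
\]
So $r(y)=c_2(A\xstar(y)-b_0)$ satisfies \eqref{coco}, and $h$ is non-expansive.

We next identify $v$. It belongs to the compact convex set $c_2(A\XX-b_0)$. Let $\hat x_n$ maximize $H(x)-\frac n2\|Ax-b_0\|^2$ over $\XX$. The optimality condition shows that $\hat x_n=\xstar(n(A\hat x_n-b_0))$. Since $H$ is bounded on $\XX$, $\|A\hat x_n-b_0\|\to\|\bar b\|$. Hence $\|v\|\leq c_2\|\bar b\|$, and so $v=c_2\bar b$. Thus
\[
Ax_k-b_0-\bar b=\frac{r(y_k)-v}{c_2}+A(x_k-\xstar(y_k)).
\]
The first claim now follows from Theorem \ref{thm:upper}.

If $\XX$ is a polytope, maximizing $H$ over $\{x\in\XX:Ax=b_0+\bar b\}$ is a feasible problem with only affine constraints. It therefore has a Lagrange multiplier $y^*$ for the equality constraint, and $r(y^*)=v$. Since $\eta=\af/2>1-\bfr$, the sums in \eqref{main-bound} are bounded, and Theorem \ref{thm:upper}a) with $\bar y=y^*$ gives the rate.
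\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Applegate} D.~Applegate, M.~D\'iaz, H.~Lu and M.~Lubin, \emph{Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming}, SIAM J. Optim., 34 (2024).
\bibitem{BBR} J.-B.~Baillon, R.~E.~Bruck and S.~Reich, \emph{On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces}, Houston J. Math., 4 (1978).
\bibitem{Banjac} G.~Banjac, P.~Goulart, B.~Stellato and S.~Boyd, \emph{Infeasibility detection in the alternating direction method of multipliers for convex optimization}, J. Optim. Theory Appl., 183 (2019).
\bibitem{Borkar} V.~S.~Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}, Cambridge University Press, 2008.
\bibitem{Chandak} S.~Chandak, \emph{Non-expansive mappings in two-time-scale stochastic approximation: Finite-time analysis}, arXiv:2501.10806, 2025.
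\bibitem{Chandak-1k} S.~Chandak, \emph{$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation}, arXiv:2504.19375, 2025.
\bibitem{Doan} T.~T.~Doan, \emph{Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance}, IEEE Trans. Automat. Control, 68 (2023).
\bibitem{FP} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.
\bibitem{LBG} D.~R.~Lamouri, D.~Baudry and N.~Gast, \emph{The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes}, arXiv:2609.20409, 2026.
\bibitem{Liang} J.~Liang, J.~Fadili and G.~Peyr\'e, \emph{Convergence rates with inexact non-expansive operators}, Math. Program., 159 (2016).
\bibitem{Paeng} J.~Paeng, J.~Park and E.~K.~Ryu, \emph{Coordinate-update algorithms can efficiently detect infeasible optimization problems}, arXiv preprint, 2023.
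\bibitem{ParkRyu} J.~Park and E.~K.~Ryu, \emph{Accelerated infeasibility detection of constrained optimization and fixed-point iterations}, International Conference on Machine Learning, 2023.
\bibitem{Pazy} A.~Pazy, \emph{Asymptotic behavior of contractions in Hilbert space}, Israel J. Math., 9 (1971).
\bibitem{RM} H.~Robbins and S.~Monro, \emph{A stochastic approximation method}, Ann. Math. Statist., 22 (1951).
\bibitem{RS} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971.
\bibitem{SA-nonexp} D.~Sarkar and V.~Aggarwal, \emph{Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration}, arXiv:2607.13414, 2026.
\bibitem{SA-phase} D.~Sarkar and V.~Aggarwal, \emph{Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it}, arXiv:2606.14488, 2026.
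\bibitem{Stone} C.~J.~Stone, \emph{Optimal global rates of convergence for nonparametric regression}, Ann. Statist., 10 (1982).
\bibitem{TCS} R.~Tamizholi, S.~Chandak and R.~Singh, \emph{Optimal last-iterate bounds for nonexpansive stochastic approximation}, arXiv:2611.13846, 2026.
\bibitem{Tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\end{thebibliography}

\end{document}
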